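# THE QUERY COMPLEXITY OF MULTI-GIBBS SAMPLING FOR GENERAL HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-Gibbs sampling is the task of producing $k$ copies of a Gibbs state. For diagonal Hamiltonians it is known to be cheaper than $k$ separate preparations, but the known method writes down the heavy eigenvectors and does not extend to an unknown eigenbasis. We determine the query complexity for arbitrary $n$-dimensional Hamiltonians. Given block-encodings of $H$ and its transpose, and an inverse temperature $\beta\ge 8\ln n$, it is
$$\widetilde\Theta\big(\beta\min\{\sqrt n\,k^{3/4},\ n\sqrt k\}\big).$$
The exponent $3/4$ lies strictly between the $1$ of repetition and the $1/2$ of the diagonal case. The algorithm is explicit: the copies made so far act as a catalyst for the next one. It also lowers the cost of quantum algorithms that call a Gibbs-state preparation unitary many times. The lower bound is an adversary argument on the Grassmannian. For amplitude-encoded Hamiltonians with ground energy at most $1/\beta$, the same tight bound holds with $\sqrt\beta$ in place of $\beta$.

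## 1 INTRODUCTION

The Gibbs state of a Hamiltonian $H$ at inverse temperature $\beta$ is $\rho=e^{-\beta H}/\operatorname{tr}e^{-\beta H}$. Its preparation is a basic step in simulating thermal physics and in quantum solvers for linear and semidefinite programs (Brandão & Svore, 2017; van Apeldoorn & Gilyén, 2019a;b).

The cost of one copy is understood. For a block-encoded $n\times n$ matrix $H$, $\widetilde O(\beta\sqrt n)$ queries suffice (Poulin & Wocjan, 2009; van Apeldoorn et al., 2017), and this is tight at low temperature (Arihara & Murao, 2026). Applications, however, usually consume many copies.

For diagonal Hamiltonians, copies are cheaper in bulk. In Hamoudi (2022), the author prepared $k$ copies of a state with queryable amplitudes using $O(\sqrt{nk})$ queries, by first listing the $k$ largest amplitudes. In Gao et al. (2023), the authors turned this into a multi-Gibbs sampler of cost $\widetilde O(\beta\sqrt{nk})$ and applied it to zero-sum games. Our starting point is the manuscript *Quantum Speedups in Linear Programming via Sublinear Multi-Gibbs Sampling*, cited below as QSLP. It proposes to lower this cost to $\widetilde O(\beta^{3/4}\sqrt{nk})$ using polynomials of degree about $\sqrt\beta$.

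This line of work raises two questions. Does the saving in $k$ survive when the eigenbasis is unknown? And when can the dependence on $\beta$ be sublinear?

The first question meets an obstacle. A heavy eigenvector of a general Hamiltonian is an unknown quantum state, so it cannot be copied out of a list. Cloning remains hard even with an oracle that recognizes the state (Aaronson, 2009), and Hao et al. (2026) give optimal bounds for cloning a Haar-random pure state in this setting. Other work reduces the number of copies that an application needs (Chen & Gilyén, 2026). To our knowledge, no general way to lower the cost per copy was known, short of learning $H$.

### 1.1 OUR RESULT

Write $F(n,k)=\min\{\sqrt n\,k^{3/4},\ n\sqrt k\}$. The first term is the smaller one when $k\le n^2$.

**Theorem 1.1** (Informal version of Theorems 3.3 and 4.1). *For every Hamiltonian, $k$ copies of the purified Gibbs state can be prepared to total error $\varepsilon$ with $\widetilde O(\beta F(n,k))$ queries. The dependence on $1/\varepsilon$ is polylogarithmic. For $\beta\ge8\ln n$, $\Omega(\beta F(n,k)/\log n)$ queries are necessary, even for unpurified copies and constant error.*

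The saving also applies to coherent use of the state, as in amplitude estimation.

**Theorem 1.2** (Informal version of Corollary 5.1). *An algorithm that makes $q$ calls to a unitary preparing the purified Gibbs state can be run with $\widetilde O(\beta(\sqrt n\,q^{3/4}+q))$ queries to the Hamiltonian.*

For the second question, the edge of the spectrum is what matters.

**Theorem 1.3** (Informal version of Theorems 3.4 and 4.1). *If $H=G^\dagger G$ is given through a block-encoding of $G$ and has ground energy at most $1/\beta$, the complexity is $\widetilde\Theta(\sqrt\beta\,F(n,k))$.*

Some promise of this kind is needed even for diagonal Hamiltonians. Proposition 4.2 shows that Theorem 3.2 of QSLP cannot hold as stated, and we do not use it. Table 1 summarizes the bounds.

Table 1: Queries needed for $k$ copies of a Gibbs state

| Hamiltonian | Approach | Queries |
|---|---|---|
| Diagonal, $k\le n$ | Gao et al. (2023) | $\widetilde O(\beta\sqrt{nk})$ |
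| General | Repeated preparation | $\widetilde O(\beta\sqrt n\,k)$ |
| General, $k\le n^2$ | This paper | $\widetilde\Theta(\beta\sqrt n\,k^{3/4})$ |
| General, $k\ge n^2$ | This paper | $\widetilde\Theta(\beta n\sqrt k)$ |
| $G^\dagger G$, ground energy $\le1/\beta$ | This paper | $\widetilde\Theta(\sqrt\beta\,F(n,k))$ |

### 1.2 MAIN TECHNIQUES

The standard sampler filters half of a maximally entangled pair and then amplifies. Eigenvectors of Gibbs weight about $p$ require about $\sqrt{np}$ rounds, so the heavy ones are the expensive ones.

**Copies in place of a list.** Suppose we hold $j$ copies. Let $X$ be the average of the swaps between a new register and each copy. Then $X$ acts like $\rho$, up to fluctuations of size $j^{-1/2}$. This fact underlies density matrix exponentiation (Lloyd et al., 2014).

We use $X$ to bias the entangled pair toward heavy eigenvectors before making any query, much as an optimal cloner does (Werner, 1998). The number of rounds at weight $p$ falls to about $\sqrt{n/(jp)}+1$. For every $p$, the better of the two methods needs $O(\sqrt n\,j^{-1/4}+1)$ rounds. Summing over $j$ gives the exponent $3/4$.

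**Returning the copies intact.** Emulating $\rho$ by swaps has only polynomially small error, which would damage the copies. We alternate a resolvent of $X$ with an energy filter. A telescoping identity then leaves a single error term, which is exponentially small.

**Counting boxes in a rectangle.** For the lower bound, the ground space is a random subspace of dimension $r\approx\sqrt k$. We use the adversary method with symmetry (Ambainis, 2002; Ambainis et al., 2011). The dependence of the algorithm's state on the subspace decomposes into harmonics indexed by Young diagrams.

Boxes far to the right are cheap to create, so we count only the boxes inside an $r\times16r$ rectangle. One query adds $\widetilde O(\sqrt{r/n}/\beta)$ such boxes in expectation, whereas $k$ independent copies require $\Omega(k)$ of them.

## 2 PRELIMINARIES

### 2.1 NOTATIONS

The notation $\widetilde O$ hides factors polylogarithmic in all size parameters and inverse errors. We assume $\beta\ge1$. For a matrix $Y$, put $|Y\rangle\rangle=\sum_{a,b}Y_{ab}|a\rangle|b\rangle$. Then
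$$|Y\rangle\rangle=(Y\otimes I)|I\rangle\rangle=(I\otimes Y^{\mathsf T})|I\rangle\rangle. \tag{1}$$
The purified Gibbs state is $\psi=|\sqrt\rho\rangle\rangle$, and $\Psi_j=\psi^{\otimes j}$. We adjoin a basis vector $|\bot\rangle$ to $\mathbb C^n\otimes\mathbb C^n$ and define the *preparation unitary*
$$W=I-(|\psi\rangle-|\bot\rangle)(\langle\psi|-\langle\bot|),$$
which exchanges $|\bot\rangle$ and $\psi$. We write $\mathbf 1[\cdot]$ for spectral projectors.

### 2.2 QUANTUM COMPUTATION

**Input Model.** An $\alpha$-block-encoding of $Y$ is a unitary that has $Y/\alpha$ as a designated block. We consider two models.

- In the *general model*, we query 1-block-encodings of $H$ and $H^{\mathsf T}$.
- In the *edge model*, $H=G^\dagger G$ and $\lambda_{\min}(H)\le1/\beta$. We query 1-block-encodings of $G$ and its complex conjugate.

Controlled and inverse queries are allowed. The second oracle comes for free for real matrices, for sparse-access oracles and for explicit circuits. See Tang et al. (2025) for a discussion of conjugate queries. Our lower bounds allow both oracles.

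**Complexity Measure.** Time counts queries, elementary gates and *indexed swaps*. An indexed swap exchanges a work register with the $a$-th stored register, controlled on $a$. This is random access to quantum memory, and on $k$ registers it can be replaced by $\widetilde O(k)$ gates. Time bounds assume that the oracles use polylogarithmically many ancillas, and exclude the classical computation of rotation angles.

### 2.3 QUANTUM SINGULAR VALUE TRANSFORMATION

**Lemma 2.1** (Gilyén et al., 2019).

*(a) Block-encodings can be added and multiplied. Their normalizations add and multiply, respectively.*

*(b) Let $f$ be a real even or odd polynomial of degree $d$, bounded by $1$ on $[-1,1]$. Then $O(d)$ calls to an $\alpha$-block-encoding of $Y$ give a 1-block-encoding of the singular value transform of $Y/\alpha$ by $f$. For Hermitian $Y$ and $|f|\le1/2$, one obtains $f(Y/\alpha)$ with no parity condition. An error $\xi$ in the input block causes an error of at most $4d\sqrt\xi$.*

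*(c) If $\|Y\|\le\nu$, then $\widetilde O(1+\alpha/\nu)$ calls give a $2\nu$-block-encoding of $Y$ with error $\xi$.*

**Lemma 2.2.** *There are real polynomials, bounded by $1$ on $[-1,1]$, that approximate the following functions within $\xi$.*

*(a) The function $\operatorname{sgn}x$ on $|x|\ge\kappa$. The polynomial is odd, of degree $O(\kappa^{-1}\log(1/\xi))$. An even $[0,1]$-valued polynomial of this degree approximates $1$ on $|x|\le\kappa$ and $0$ on $|x|\ge2\kappa$ (Gilyén et al., 2019).*

*(b) The function $e^{bx}/4$ on $[-1,0]$, for $b\ge1$. The degree is $\widetilde O(b)$ (van Apeldoorn & Gilyén, 2019b).*

*(c) The monomial $x^s$ on $[-1,1]$. The polynomial has the parity of $s$ and degree $O(\sqrt{s\log(1/\xi)})$ (Sachdeva & Vishnoi, 2014).*

All these costs are polylogarithmic in $1/\xi$. We take $\xi$ to be a sufficiently small inverse polynomial in the parameters and suppress it.

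### 2.4 TOMOGRAPHY

**Lemma 2.3.**

*(a) A $d$-dimensional pure state can be learned to $\ell_2$-error $\kappa$, with high probability, using $\widetilde O(d/\kappa)$ controlled calls to a preparation unitary and its inverse (van Apeldoorn et al., 2023).*

*(b) From $k$ copies of an $n$-dimensional state $\rho$ one can obtain $\hat\rho$ with $\mathbb E\|\hat\rho-\rho\|_F^2\le4n/k$ (O'Donnell & Wright, 2016).*

### 2.5 REPRESENTATION THEORY

We use the following standard facts (Fulton, 1997; Goodman & Wallach, 2009). Irreducible representations of $U(n)$ are labeled by highest weights $\Lambda_1\ge\dots\ge\Lambda_n$.

**(R1)** On a representation $\mathcal V$, let $E_{ab}$ be the action of $|a\rangle\langle b|\in\mathfrak{gl}_n$. Define $\Xi=\sum_{a,b}E_{ab}\otimes|b\rangle\langle a|$ on $\mathcal V\otimes\mathbb C^n$. Suppose $\mathcal V$ is irreducible of weight $\Lambda$. Then $\mathcal V\otimes\mathbb C^n$ is the sum of one copy of each non-increasing weight $\Lambda+e_i$, and $\Xi$ acts on that copy as $\Lambda_i-i+1$.

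**(R2)** If the restriction of $\Lambda$ to $U(r)$ contains the weight $\mu$, then $\Lambda_i\ge\mu_i$ for all $i\le r$.

**(R3)** For $r\le n/2$, let $\mathcal L$ be the $L^2$ space of the rank-$r$ projectors under the invariant probability measure. Then $\mathcal L=\bigoplus_\lambda\mathcal L_\lambda$, over partitions $\lambda$ with at most $r$ rows. Here $\mathcal L_\lambda$ is irreducible of weight $(\lambda_1,\dots,\lambda_r,0,\dots,0,-\lambda_r,\dots,-\lambda_1)$.

**(R4)** The space $(\mathbb C^n)^{\otimes k}$ splits into Schur–Weyl components, labeled by partitions $\mu$ of $k$ called *shapes*. The shape of the first $j$ registers is contained in the shape of all $k$. For $k$ copies of a maximally mixed state of rank $r$, $\mu_1$ is distributed as the length of the longest weakly increasing subsequence of a uniform word in $\{1,\dots,r\}^k$.

## 3 MULTI-GIBBS SAMPLING ALGORITHM

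### 3.1 PRE-PROCESSING

The only classical information that we need in advance is a rough value of the partition function. Put $p_\ell=2^{-\ell}$.

**Lemma 3.1.** *With $\widetilde O(\beta\sqrt n)$ queries and time one can find, with probability $1-\eta$, a number $s$ such that $\sigma=e^{-\beta H-s}$ has trace $z\in[1/4,1]$.*

*Given such an $s$, there are functions $0\le Q_\ell\le I$ of $\sigma$, for $\ell\ge-1$, equal to $1$ where $\sigma\ge p_\ell$ and to $0$ where $\sigma\le p_\ell/2$. The following have block-encodings of cost $\widetilde O(\beta+|\ell|)$:*

- *$Q_\ell$, with normalization $1$;*
- *$M_\ell=\sqrt\sigma\,(Q_\ell-Q_{\ell-1})$, its transpose, and $M_{>\ell}=\sqrt\sigma\,(I-Q_\ell)$, with normalization $O(\sqrt{p_\ell})$.*

Since $\sigma\le I$, we have $Q_{-1}=0$. Therefore
$$\sqrt\sigma=M_{>h}+\sum_{\ell=0}^hM_\ell,\qquad Q_{\ell+1}M_\ell=M_\ell,\qquad\|M_\ell\|_F\le1. \tag{2}$$

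### 3.2 CATALYTIC PREPARATION

Let registers $A_1B_1,\dots,A_jB_j$ hold $\Psi_j$, and let $AB$ be a new pair of registers. Functions of $H$ act on $A$ unless marked otherwise. Define
$$X=\frac1j\sum_{a=1}^j\mathsf{SWAP}_{A_a,A},\qquad V\colon\phi\mapsto\phi\otimes|I\rangle\rangle_{AB},\qquad R_\ell=\frac{\mathrm it_\ell}{X+\mathrm it_\ell},\quad t_\ell=\frac{p_\ell}{16}.$$
None of these operators depends on $H$.

---

**Algorithm 1** $\mathsf{Catalyze}(j,\eta)$

**Input:** The number $s$, the state $\Psi_j$, and a target register.

1. Set $L=\lceil C\log(n(j+2)/\eta)\rceil$ for a large constant $C$.
2. Let $h\ge0$ be the largest integer with $p_h\sqrt j\ge512L$. If there is none, set $h=-1$.
3. Block-encode the following operator, treating each bracket as one query-free block:
$$T=M_{>h}V+\sum_{\ell=0}^h\sum_{m=0}^{L-1}(Q_{\ell+1}R_\ell)^m\,Q_{\ell+1}\,(M_\ell^{\mathsf T})_B\,\big[(I-R_\ell)V\big]. \tag{3}$$
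4. Let $\mathcal T=T\langle\bot|+|\bot\rangle T^\dagger$. Apply a polynomial approximation of $\operatorname{sgn}(\mathcal T+\frac14I)$.

---

**Theorem 3.2.** *For every $j\ge0$ and every vector $v$ of the target register, Algorithm 1 maps $\Psi_j\otimes v$ to within $\eta\|v\|$ of $\Psi_j\otimes Wv$, with ancillas returned to zero. With $\tau_j=\sqrt n\,(j+1)^{-1/4}+1$, it uses $\widetilde O(\beta\tau_j)$ queries and $\widetilde O((\beta+\sqrt j)\tau_j)$ time.*

### 3.3 SAMPLING

---

**Algorithm 2** $\mathsf{MultiGibbs}(k,\varepsilon)$, for $k\le n^2$

1. Compute $s$ by Lemma 3.1, with failure probability $\varepsilon/2$.
2. For $j=0,\dots,k-1$, run $\mathsf{Catalyze}(j,\varepsilon/2k)$ on a new register in the state $|\bot\rangle$.
3. Output the $k$ registers.

---

**Theorem 3.3.** *In the general model, for every $k$, the state $\Psi_k$ can be prepared to trace distance $\varepsilon$ with $\widetilde O(\beta F(n,k))$ queries. For $k\le n^2$, Algorithm 2 does so in time $\widetilde O((\beta+\sqrt k)\sqrt n\,k^{3/4})$.*

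Thus the time matches the query count when $k\le\min\{\beta^2,n^2\}$. We do not claim optimal time for larger $k$.

**Theorem 3.4.** *In the edge model, $\widetilde O(\sqrt\beta\,F(n,k))$ queries suffice for the same task.*

For $k=1$, the $\sqrt\beta$ scaling goes back to Chowdhury & Somma (2017).

## 4 LOWER BOUNDS

### 4.1 GENERAL HAMILTONIANS

**Theorem 4.1.** *Let $n$ be sufficiently large, $\beta\ge8\ln n$ and $k\ge1$. Suppose an algorithm outputs a state within trace distance $1/100$ of $\rho^{\otimes k}$ on every input. In the general model it makes $\Omega(\beta F(n,k)/\log n)$ queries. In the edge model it makes $\Omega(\sqrt{\beta/\log n}\,F(n,k))$ queries.*

Some condition on $\beta$ is needed. At constant $\beta$, one copy costs only $\widetilde O(1)$ queries.

### 4.2 DIAGONAL HAMILTONIANS AWAY FROM THE EDGE

**Proposition 4.2.** *Let $\beta\ge4$ and $u\in[0,\beta]^n$. Suppose the oracle, controlled on $i$, rotates a qubit from $|0\rangle$ to $\sqrt{u_i/\beta}\,|0\rangle+\sqrt{1-u_i/\beta}\,|1\rangle$. For some $k=\Theta(n\log n)$, drawing $k$ independent samples from the distribution proportional to $e^{u_i}$, to total variation error $1/100$, requires $\Omega(\beta n)$ queries.*

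At $\beta=n$ this is $\Omega(n^2)$, whereas Theorem 3.2 of QSLP would give $\widetilde O(n^{7/4})$. The gap is in Lemma 2.4 of that manuscript, which rescales a block-encoding at constant cost with no margin between the operator norm and the normalization. The proposition concerns the sampler. It does not rule out the linear programming bound stated there.

## 5 APPLICATIONS

**Corollary 5.1.** *An algorithm that makes $q$ controlled calls to $W$ can be simulated to error $\varepsilon$ with $\widetilde O(\beta(\sqrt n\,q^{3/4}+q))$ queries in the general model.*

*Proof.* Prepare $\Psi_q$ by the loop of Algorithm 2. Then answer each call by $\mathsf{Catalyze}(q,\cdot)$, with error $O(\varepsilon/q)$. The cost is $\widetilde O(\beta\sum_{j<q}\tau_j+\beta q\tau_q)$. ∎

**Thermal expectation values.** The expectations of $m$ observables of norm at most $1$ can be estimated within $\varepsilon$ using $q=\widetilde O(\sqrt m/\varepsilon)$ calls to a preparation unitary (Huggins et al., 2022). For a Gibbs state, direct substitution costs $\widetilde O(\beta\sqrt{nm}/\varepsilon)$ Hamiltonian queries. Corollary 5.1 gives
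$$\widetilde O\big(\beta\sqrt n\,m^{3/8}\varepsilon^{-3/4}+\beta\sqrt m/\varepsilon\big).$$
Even for one observable, this improves on the $\beta\sqrt n/\varepsilon$ of nested amplitude estimation.

**Multiplicative weight methods.** At inverse precision $\gamma$, each round of the semidefinite programming solver of van Apeldoorn & Gilyén (2019a) consumes $\widetilde O(\gamma^2)$ copies of one Gibbs state with $\beta=\widetilde O(\gamma)$. Theorem 3.3 lowers the cost of such a batch from $\widetilde O(\sqrt n\,\gamma^3)$ to $\widetilde O(\sqrt n\,\gamma^{2.5})$ queries, with no other change to the solver.

## A PROOF OF THE PRE-PROCESSING LEMMA

*Proof of Lemma 3.1.* With $\widetilde O(\beta\sqrt n)$ queries one finds $E$ such that $E\le\lambda_{\min}(H)\le E+1/\beta$ (van Apeldoorn et al., 2017; Lin & Tong, 2020). Then $\sigma_0=e^{-\beta(H-E)}$ has norm at most $1$ and trace at least $1/e$.

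Lemma 2.2(b) gives an $O(1)$-block-encoding of $\sqrt{\sigma_0}$. On half of a maximally entangled state, its success probability is a known constant times $\operatorname{tr}\sigma_0/n$. Amplitude estimation with $\widetilde O(\sqrt n)$ calls therefore gives $\hat z$ within a factor $2$ of $\operatorname{tr}\sigma_0$. Take $\sigma=\sigma_0/(2\hat z)$.

For $p>0$, the operator $\ln(\sigma/p)$ is affine in $H$. It has a block-encoding with normalization $O(\beta+\log n+|\log p|)$. Apply the sign polynomial to $\ln(\sqrt2\,\sigma/p_\ell)$ and average the result with $I$. This gives a 1-block-encoding of a $[0,1]$-valued function of $\sigma$. Outside $(p_\ell/2,p_\ell)$, its values are within $\xi$ of the required $0$ or $1$. Define $Q_\ell$ by rounding these values.

Applying Lemma 2.2(b) to $\ln(\sigma/2p_\ell)$ gives an $O(\sqrt{p_\ell})$-block-encoding of a function of $\sigma$ that agrees with $\sqrt\sigma$ where $\sigma\le2p_\ell$. Multiply it by $Q_\ell-Q_{\ell-1}$ or by $I-Q_\ell$. Both factors vanish where $\sigma\ge2p_\ell$, so the products are $M_\ell$ and $M_{>\ell}$. The same circuit run on $H^{\mathsf T}$ gives $M_\ell^{\mathsf T}$. ∎

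## B PROOF OF THE CATALYTIC PREPARATION THEOREM

We first show that the brackets in (3) have small norm, although $\|V\|=\sqrt n$. The proof uses a conditional expectation of Jucys–Murphy elements, a device familiar from Biane (1998).

**Lemma B.1.** *For $t>0$ and $R=\mathrm it(X+\mathrm it)^{-1}$,*
$$\|(I-R)V\|^2\le\frac n{jt^2}+\frac1{2t}.$$

*Proof.* Let $S_{j+1}$ permute $A_1,\dots,A_j,A$. The self-adjoint element $J=\sum_{a\le j}(a\ \ j{+}1)$ of $\mathbb C[S_{j+1}]$ acts as $jX$. With $f(x)=x^2/(x^2+j^2t^2)$,
$$V^\dagger(I-R)^\dagger(I-R)V=\operatorname{tr}_Af(J).$$

Let $\mathsf E\colon\mathbb C[S_{j+1}]\to\mathbb C[S_j]$ delete all permutations that move $j+1$. This map is positive, because it is the compression of the regular representation to $\ell^2(S_j)$. We claim that, as operators on $A_1\cdots A_j$,
$$\operatorname{tr}_Ay=\mathsf E[(n+J)y]\qquad\text{for all }y\in\mathbb C[S_{j+1}].$$
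If $y\in S_j$, both sides equal $ny$. Every other permutation has the form $(a\ \ j{+}1)y'$ with $y'\in S_j$, and then both sides equal $y'$. This proves the claim.

For real $x$ we have
$$(n+x)f(x)\le x^2\Big(\frac n{j^2t^2}+\frac1{2jt}\Big).$$
Substitute $J$, apply $\mathsf E$, and use $\mathsf E[J^2]=j$. ∎

Next we control the disturbance of the copies. Let $\pi_a$ project the $a$-th copy onto $\psi$, and put $\pi_a^\perp=I-\pi_a$. Let $\mathcal E_d$ be the subspace where $\sum_a\pi_a^\perp\le d$, with no condition on $AB$. Thus $\mathcal E_0=\Psi_j\otimes\mathbb C^{n^2}$, and operators on $AB$ preserve every $\mathcal E_d$.

**Lemma B.2.** *The operator $X-\rho$ maps $\mathcal E_d$ into $\mathcal E_{d+1}$, with norm at most $4\sqrt{(d+1)/j}$.*

*Proof.* Write $X-\rho=\frac1j\sum_ay_a$, where $y_a=\mathsf{SWAP}_{A_a,A}-\rho$. Each $y_a$ touches only one copy, which gives the first claim.

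The marginal of $\psi$ on $A_a$ is $\rho$, so $\pi_ay_a\pi_a=0$. Hence $y_a=y_a\pi_a^\perp+\pi_a^\perp y_a\pi_a$. Also $\|y_a\|\le2$. For unit vectors $u\in\mathcal E_d$ and $v\in\mathcal E_{d+1}$, Cauchy–Schwarz gives
$$\sum_a|\langle v|y_a|u\rangle|\le2\sum_a\big(\|\pi_a^\perp u\|+\|\pi_a^\perp v\|\big)\le4\sqrt{j(d+1)}.\qquad∎$$

**Lemma B.3.** *For $0\le\ell\le h$, both $(Q_{\ell+1}R_\ell)^L$ and its adjoint have norm at most $3\cdot2^{-L}$ on $\mathcal E_0$.*

*Proof.* Write $Q=Q_{\ell+1}$, $R=R_\ell$ and $t=t_\ell$. Put
$$R^0=\mathrm it(\rho+\mathrm it)^{-1},\qquad K=-(X-\rho)(\rho+\mathrm it)^{-1}.$$
On the support of $Q$ we have $\rho\ge\sigma\ge p_\ell/4=4t$. So $\|QR^0\|\le1/4$. By Lemma B.2 and the choice of $h$, for $d<L^2$ the operator $K$ maps $\mathcal E_d$ into $\mathcal E_{d+1}$ with norm at most $4L/(t\sqrt j)\le1/8$.

Iterating the resolvent identity $R=R^0+RK$ gives
$$QR=QR^0\sum_{i<L}K^i+QRK^L.$$
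So for $u\in\mathcal E_d$ with $d\le L^2-L$, we can write $QRu=u'+u''$, where
$$u'\in\mathcal E_{d+L},\qquad\|u'\|\le\tfrac12\|u\|,\qquad\|u''\|\le8^{-L}\|u\|.$$
Start from a unit vector in $\mathcal E_0$ and repeat this step on $u'$. Since $\|QR\|\le1$, the discarded parts never grow. Hence $(QR)^m$ has norm at most $2^{-m}+2\cdot8^{-L}$ on $\mathcal E_0$, for every $m\le L$.

Replacing $t$ by $-t$ gives the same bound for $(QR^\dagger)^m$. Finally, the adjoint of $(QR)^L$ is $R^\dagger(QR^\dagger)^{L-1}Q$. ∎

*Proof of Theorem 3.2.*

**Normalization.** The operator $R_\ell$ is the average of $I$ and the unitary $(\mathrm it_\ell-X)/(\mathrm it_\ell+X)$. So $R_\ell$ and $I-R_\ell$ have query-free 1-block-encodings. Also $V/\sqrt n$ is an isometry. Lemmas B.1 and 2.1(c) then give a query-free $2\nu_\ell$-block-encoding of $(I-R_\ell)V$, where $\nu_\ell^2=n/(jt_\ell^2)+1/(2t_\ell)$.

By Lemma 3.1, the expression (3) has a block-encoding with normalization
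$$\alpha=O\Big(\sqrt{np_h}+L\sum_{\ell=0}^h\Big(\sqrt{\tfrac n{jp_\ell}}+1\Big)\Big)=O\big(\sqrt{nL}\,(j+1)^{-1/4}+L\log(j+2)\big).$$
Here we used $p_h=O(L/\sqrt{j+1})$, and also $p_h\ge512L/\sqrt j$ when the sum is nonempty. Thus $\alpha=\widetilde O(\tau_j)$.

**Action of $T$.** Abbreviate as in Lemma B.3. Since $R$ does not act on $B$, equations (1) and (2) give
$$Q\,(M_\ell^{\mathsf T})_B(I-R)V=Q(I-R)M_\ell V=(I-QR)M_\ell V.$$
The sum over $m$ in (3) now telescopes:
$$T=\sqrt\sigma\,V-\sum_{\ell=0}^h(Q_{\ell+1}R_\ell)^LM_\ell V.$$
The first term is the map $\phi\mapsto\sqrt z\,\phi\otimes\psi$. For the other terms, note that $\|M_\ell V\|=\|M_\ell\|_F\le1$ and $M_\ell V\Psi_j\in\mathcal E_0$.

Let $\mathcal T_0=\sqrt z\,(|\psi\rangle\langle\bot|+|\bot\rangle\langle\psi|)$. Applying Lemma B.3 to the error terms of $T$ and $T^\dagger$ gives, for every $v$,
$$\|\mathcal T(\Psi_j\otimes v)-\Psi_j\otimes\mathcal T_0v\|\le6(h+1)2^{-L}\|v\|. \tag{4}$$

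**Amplification.** The eigenvalues of $\mathcal T_0+\frac14I$ are $\frac14$ and $\frac14\pm\sqrt z$. All have absolute value at least $\frac14$. The only negative one has eigenvector $\psi-|\bot\rangle$. So $\operatorname{sgn}(\mathcal T_0+\frac14I)=W$.

In Step 4, use a sign polynomial with gap $\Theta(1/\alpha)$, error a small multiple of $\eta^2$, and degree $d=O(\alpha\log(1/\eta))$. By Markov's inequality for polynomials, it is $d^2$-Lipschitz on $[-1,1]$. If $Y$ is Hermitian and $f$ is $d^2$-Lipschitz on an interval containing $x$ and the spectrum of $Y$, the spectral theorem gives
$$\|(f(Y)-f(x))u\|\le d^2\|(Y-x)u\|.$$
Apply this, together with (4), to each of the three eigenspaces of $\mathcal T_0$. For large $C$, the implemented block maps $\Psi_j\otimes v$ to within $\eta^2\|v\|/2$ of $\Psi_j\otimes Wv$. Since the whole circuit is unitary, its full output is within $\eta\|v\|$ of this vector.

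**Cost.** We use the block-encoding of $T$ a total of $O(d)=\widetilde O(\tau_j)$ times. Each use makes $\widetilde O(\beta)$ queries.

One indexed swap block-encodes $X$. The function $(\mathrm it-x)/(\mathrm it+x)$ is analytic and bounded on $|\operatorname{Im}x|\le t/2$, so it has polynomial approximations of degree $\widetilde O(1/t)$ on $[-1,1]$. By Lemma 2.1 and oblivious amplitude amplification, the unitary $(\mathrm it_\ell-X)/(\mathrm it_\ell+X)$ takes time $\widetilde O(1/t_\ell)$. Each bracket uses this unitary $\widetilde O(1+\sqrt n/\nu_\ell)=\widetilde O(t_\ell\sqrt j)$ times. Since $1/t_\ell\le\sqrt j$, one use of $T$ takes time $\widetilde O(\beta+\sqrt j)$. ∎

## C PROOFS OF THE SAMPLING THEOREMS

*Proof of Theorem 3.3.* Let $k\le n^2$. The errors of the $k$ unitary steps of Algorithm 2 add. Moreover,
$$\sum_{j<k}\tau_j=O(\sqrt n\,k^{3/4}+k)=O(\sqrt n\,k^{3/4}).$$
So both bounds follow from Theorem 3.2.

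Now let $k>n^2$. First prepare $\Psi_{n^2}$ with $\widetilde O(\beta n^2)$ queries. After that, each call to $W$ costs $\widetilde O(\beta)$ queries. It remains to prepare $\Psi_k$ with $\widetilde O(n\sqrt k)$ calls. We do so by annealing (Wocjan & Abeyesinghe, 2008) from a classical estimate.

Put $\kappa=n/(10\sqrt k)$. Lemma 2.3(a) gives a unit vector $\hat\psi$ with $\|\hat\psi-\psi\|\le\kappa$, using $\widetilde O(n\sqrt k)$ calls. Fixing its global phase takes only $\widetilde O(1/\kappa)$ further calls. For $0\le i\le n$, let $\psi_i$ be the normalization of
$$(1-i/n)\hat\psi+(i/n)\psi.$$
These vectors have norm at least $0.9$ before normalization. Hence $\|\psi_{i+1}-\psi_i\|\le1/(4\sqrt k)$, and so $|\langle\psi_i|\psi_{i+1}\rangle|^k\ge1/2$.

A linear combination followed by the sign polynomial gives a 1-block-encoding of the column vector $\psi_i$ with $\widetilde O(1)$ calls. At the same cost we obtain a 1-block-encoding of the average of the projector $|\psi_i\rangle\langle\psi_i|$ over $k$ registers. This average has eigenvalue $1$ on $\psi_i^{\otimes k}$, and its other eigenvalues lie in $[0,1-1/k]$. Lemma 2.2(c) with $s=\widetilde O(k)$ therefore block-encodes the projector $\Pi_i$ onto $\psi_i^{\otimes k}$ with $\widetilde O(\sqrt k)$ calls.

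The operator $\Pi_{i+1}\Pi_i$ has rank one and norm at least $1/2$. Its transform by the sign polynomial maps $\psi_i^{\otimes k}$ to $\psi_{i+1}^{\otimes k}$, up to a phase. The state $\psi_0^{\otimes k}$ needs no queries, and $n$ such steps reach $\Psi_k$. ∎

*Proof of Theorem 3.4.* Let $L=C\log(nk/\varepsilon)$ for a large constant $C$. If $\beta\le16L$, apply Theorem 3.3 to $G^\dagger G$. Otherwise, let $\chi$ be the even polynomial of Lemma 2.2(a) with $\kappa=\sqrt{L/\beta}$, and put
$$\varphi(x)=\beta x^2\chi(x)+4L(1-\chi(x)).$$
This polynomial is even, has degree $\widetilde O(\sqrt\beta)$, and satisfies $0\le\varphi\le8L$ on $[-1,1]$. So $H'=\varphi(\sqrt H)/8L$ and its transpose have 1-block-encodings of cost $\widetilde O(\sqrt\beta)$.

If $\beta x^2\le L$, then $|\varphi(x)-\beta x^2|\le4L\xi$. Otherwise both $\varphi(x)$ and $\beta x^2$ are at least $L$. Hence
$$\|e^{-4LH'}-e^{-\beta H/2}\|_F\le\sqrt n\,\max\{2L\xi,\ e^{-L/2}\}.$$
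The promise on the ground energy gives $\|e^{-\beta H/2}\|_F\ge e^{-1/2}$. So the purified Gibbs state of $H'$ at inverse temperature $8L$ is within $\varepsilon/2k$ of $\psi$. Apply Theorem 3.3 to $H'$, with error $\varepsilon/2$. ∎

## D PROOF OF THE GENERAL LOWER BOUND

### D.1 THE HARD INSTANCES

Let $P$ be a uniformly random projector of rank $r\le n/2$, and fix $0\le\theta_0<\theta_1\le1/2$. The oracle is
$$U_P=u(\theta_0)\otimes P+u(\theta_1)\otimes(I-P),\qquad u(\theta)=\begin{pmatrix}\theta&\sqrt{1-\theta^2}\\\sqrt{1-\theta^2}&-\theta\end{pmatrix}.$$
The second oracle is $U_{P^{\mathsf T}}$. The encoded matrix $\theta_0P+\theta_1(I-P)$ is $H$ in the general model and $G$ in the edge model. With $\Delta=\theta_1-\theta_0$, we have $\|u(\theta_0)-u(\theta_1)\|\le2\Delta$.

Purify the algorithm. Viewed as a function of $P$, its state is a unit vector in the tensor product of $\mathcal L$ and the workspace. This function is polynomial in $P$, so it has finitely many components $\mathcal L_\lambda$. Initially it is constant.

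The group acts on $\mathcal L$ by $(Uf)(P)=f(U^\dagger PU)$. Define the projector $\hat P$ on $\mathcal L\otimes\mathbb C^n$ by $(\hat Pf)(P)=Pf(P)$. It commutes with the diagonal action.

Let $\Gamma$ act as a real scalar on each $\mathcal L_\lambda$, and as zero on constants. Each $\mathcal L_\lambda$ is self-dual and occurs once, so complex conjugation preserves it. Hence $\Gamma$ has the same commutator norm with multiplication by $P^{\mathsf T}=\overline P$ as with $\hat P$. Operations other than queries commute with $\Gamma$. So the state $\Phi$ after $q$ queries satisfies
$$\langle\Phi|\Gamma|\Phi\rangle\le2q\Delta\,\|[\Gamma,\hat P]\|. \tag{5}$$

### D.2 THE EFFECT OF ONE QUERY

Let $\Xi$ be the operator of (R1) on $\mathcal L\otimes\mathbb C^n$.

**Lemma D.1.** $\hat P\,\Xi\,\hat P=-(n-r)\hat P$.

*Proof.* Write $e_{ab}=|a\rangle\langle b|$, and let $df_P$ denote the complexified derivative of $f$ at $P$. Then
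$$(\Xi f)(P)=-\sum_{a,b}e_{ba}\,df_P([e_{ab},P]).$$
This expression does not depend on the orthonormal basis, so take $P=\sum_{a\le r}e_{aa}$. After multiplying by $P$ on the left, only the terms with $b\le r<a$ remain. For these terms $[e_{ab},P]=e_{ab}$.

If $f=\hat Pf$, the product rule gives $df_P(e_{ab})=e_{ab}f(P)+P\,df_P(e_{ab})$. Since $e_{ba}P=0$ for $a>r$,
$$P(\Xi f)(P)=-\sum_{b\le r<a}e_{ba}e_{ab}f(P)=-(n-r)f(P).\qquad∎$$

Put $w=16r$. For a highest weight $\Lambda$, define
$$g(\Lambda)=\sum_{i\le r}\min\{\max\{\Lambda_i,0\},\,w\}.$$
Let $\Gamma_0$ act on $\mathcal L_\lambda$ as $g$ of its weight. This counts the boxes of $\lambda$ in the first $w$ columns, so $0\le\Gamma_0\le16r^2$. Let $\Gamma_{\rm all}$ act on $\mathcal L_\lambda$ as the total number of boxes $|\lambda|$.

**Lemma D.2.** *We have $\|[\Gamma_0,\hat P]\|\le\sqrt{17r/n}$ and $\|[\Gamma_{\rm all},\hat P]\|\le1/2$. If $r\le n/1000$, then also*
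$$\big\|\mathbf 1[\,|\Xi|\le10w\,]\,\hat P\big\|^2\le161r/n.$$

*Proof.* All these operators commute with the group. By Schur's lemma, it suffices to consider each multiplicity space of $\mathcal L\otimes\mathbb C^n$.

Suppose one weight arises both by adding $e_i$ to the weight of $\mathcal L_\lambda$ and by adding $e_{i'}$ to the weight of $\mathcal L_{\lambda'}$, where $i<i'$. The weights in (R3) change sign when their coordinates are reversed. This forces $i'=n+1-i$ and $i\le r$, and $\lambda'$ is $\lambda$ with one box added in row $i$. In particular, every multiplicity is at most two.

On such a two-dimensional space, put $c=\lambda'_i-i\ge1-r$. In the basis $(\lambda,\lambda')$, fact (R1) gives
$$\Xi=\operatorname{diag}(c,\,-n-c).$$
These two entries differ, so by Lemma D.1 the projector $\hat P$ has rank at most one here. If it has rank one, let $\omega_c$ be its first diagonal entry. Lemma D.1 gives $\omega_cc-(1-\omega_c)(n+c)=-(n-r)$, that is,
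$$\omega_c=\frac{r+c}{n+2c}.$$
This is non-decreasing in $c$. The off-diagonal entry of $\hat P$ has modulus $\sqrt{\omega_c(1-\omega_c)}$.

The two diagonal entries of $\Gamma_{\rm all}$ differ by $1$, which gives the bound $1/2$. Those of $\Gamma_0$ differ by at most $1$, and they are equal unless $c<w$. In that case $\omega_c\le17r/n$. One-dimensional spaces contribute nothing to either commutator.

For the last claim, note that $-n-c<-10w$. On a one-dimensional space with $\hat P\ne0$, Lemma D.1 gives $\Xi=-(n-r)<-10w$. So the squared norm is at most $\max_{c\le10w}\omega_c\le161r/n$. ∎

### D.3 THE FINAL STATE

On $\mathcal L\otimes(\mathbb C^n)^{\otimes k}$, let $\Pi$ project onto the functions whose value at $P$ lies in the range of $P^{\otimes k}$ and has shapes with $\mu_1\le w$. These shapes have at most $r$ rows. We leave the remaining workspace implicit.

**Lemma D.3.** *If $r\le n/1000$, then every unit vector $\Phi'$ in the range of $\Pi$ satisfies $\langle\Phi'|\Gamma_0|\Phi'\rangle\ge k/2$.*

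*Proof.* For $0\le j\le k$, let $\Gamma_j$ act as $g(\Lambda)$ on the weight-$\Lambda$ component of the diagonal action on $\mathcal L$ and the first $j$ registers. We show that $\Gamma_k\ge k$ on the range of $\Pi$, and that each difference $\Gamma_j-\Gamma_{j-1}$ has expectation at most $1/2$.

The range of $\Pi$ is a representation induced from $U(r)\times U(n-r)$. Its fiber consists of $U(r)$-representations $\mu$ with $|\mu|=k$ and $\mu_1\le w$. By Frobenius reciprocity, every weight $\Lambda$ that occurs contains such a $\mu$ on restriction to $U(r)$. By (R2), $g(\Lambda)\ge|\mu|=k$.

Now fix $j\ge1$. Let $\Xi_j$ be the operator of (R1) between $\mathcal L\otimes(\mathbb C^n)^{\otimes(j-1)}$ and register $j$. A step $\Lambda\to\Lambda+e_i$ increases $g$ only if $i\le r$ and $0\le\Lambda_i<w$, and then it does so by one. So (R1) gives
$$\Gamma_j-\Gamma_{j-1}\le D,\qquad D=\mathbf 1[\,|\Xi_j|\le w\,].$$

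We have $\Xi_j=\Xi+J$, where $\Xi$ acts on $\mathcal L$ and register $j$, and $J=\sum_{a<j}\mathsf{SWAP}_{a,j}$. Restrict to the subspace on which the first $j-1$ registers have a shape inside the $r\times w$ rectangle. This subspace contains $\Phi'$ by (R4), and both $\Xi$ and $J$ preserve it. On it, (R1) gives $\|J\|\le w$.

Let $D'=\mathbf 1[\,|\Xi|>10w\,]$. We bound $\|DD'\|$ by the Davis–Kahan argument. The identity $DD'\Xi=\Xi_jDD'-DJD'$ gives
$$10w\|DD'\|\le w\|DD'\|+w,$$
so $\|DD'\|\le1/9$. The vector $\Phi'$ is fixed by $\hat P$ on register $j$. Therefore Lemma D.2 yields
$$\|D\Phi'\|\le\|DD'\|+\|(I-D')\Phi'\|\le\tfrac19+\sqrt{0.161}<\tfrac1{\sqrt2}.$$
Summing over $j$ completes the proof. ∎

### D.4 PROOF OF THEOREM 4.1

**The case $k\le10^4n^2$.** Take $r=\min\{\lfloor\sqrt k\rfloor,\lfloor n/1000\rfloor\}$, so that $r=\Theta(\sqrt k)$. Keep only $r^2$ output registers.

Take $\theta_0=0$. Take $\theta_1=(2\ln n)/\beta$ in the general model, and $\theta_1=\sqrt{(2\ln n)/\beta}$ in the edge model. In both models $\rho\propto P+n^{-2}(I-P)$. So $\rho^{\otimes r^2}$ is within trace distance $r/n\le10^{-3}$ of $(P/r)^{\otimes r^2}$. For the latter state, (R4) and a union bound give
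$$\Pr[\mu_1\ge w]\le\binom{r^2}{w}\binom{w+r-1}{w}r^{-w}\le\Big(\frac e{16}\,2^{17/16}\Big)^w<10^{-7}.$$

Hence the final state satisfies $\|(I-\Pi)\Phi\|^2\le0.0111$. By Lemma D.3 and $\Gamma_0\le16r^2$,
$$\|\Gamma_0^{1/2}\Phi\|\ge\frac r{\sqrt2}\|\Pi\Phi\|-4r\|(I-\Pi)\Phi\|\ge\frac r4.$$
Equation (5) and Lemma D.2 now give $r^2/16\le2q\Delta\sqrt{17r/n}$. Thus $q=\Omega(\sqrt n\,k^{3/4}/\Delta)$, as required.

**The case $k>10^4n^2$.** Here we reduce from learning a weakly encoded projector and count dimensions, in the spirit of Farhi et al. (1999) and Haah et al. (2023).

Let $r=\lfloor n/2\rfloor$ and $\kappa=100n/\sqrt k<1$. In the general model take $(\theta_0,\theta_1)=(0,\kappa/\beta)$. In the edge model take $\theta_0=\sqrt{1/\beta}$ and $\theta_1=\sqrt{(1+\kappa)/\beta}$, so that $\Delta\le\kappa/\sqrt\beta$. In both models,
$$\rho=\big(e^{-\kappa}I+(1-e^{-\kappa})P\big)/Z$$
for a known $Z\le n$.

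From $\rho^{\otimes k}$, Lemma 2.3(b) gives an estimate of $P$ with mean squared Frobenius error at most $(2n/\kappa)^2\cdot4n/k=0.0016n$. Apply this estimator to the algorithm's output, and round the result to a fine finite net. By Markov's inequality, we obtain $Y$ with $\|Y-P\|_F^2\le n/50$ with probability at least $4/5$.

A fixed $Y$ is this close to $P$ with probability at most $e^{-c_0n^2}$, for a constant $c_0>0$. To see this, fix one projector $P_0$ that is this close to $Y$. Any other such $P$ satisfies $\operatorname{tr}PP_0\ge r-n/25$, which exceeds the mean $r^2/n$ by at least $n/10$. The function $U\mapsto\operatorname{tr}(UP_0U^\dagger P_0)$ is $2\sqrt n$-Lipschitz in Frobenius norm. A $b$-Lipschitz function on $U(n)$ exceeds its mean by $t$ with probability at most $\exp(-(n-2)t^2/24b^2)$ (Meckes, 2019, Theorem 5.17). The claim follows.

By (5) and Lemma D.2, $\langle\Phi|\Gamma_{\rm all}|\Phi\rangle\le q\Delta$. Let $d=\lfloor100q\Delta\rfloor$, and delete the components of $\Phi$ with $|\lambda|>d$. They have norm at most $1/10$. So the remaining vector still has success weight at least $(\sqrt{4/5}-1/10)^2>1/2$.

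Each $\mathcal L_\lambda$ embeds in $\mathcal V_\lambda\otimes\mathcal V_\lambda^*$, where $\mathcal V_\lambda$ is irreducible of weight $\lambda$. By the Cauchy identity,
$$N:=\sum_{|\lambda|\le d}\dim\mathcal L_\lambda\le\binom{n^2+d}{d}.$$
In an invariant subspace of dimension $N$, the squared moduli of an orthonormal basis sum to the constant $N$. So every vector-valued function $f$ with entries in this subspace satisfies $\|f(P)\|^2\le N\|f\|_{L^2}^2$ for all $P$.

Apply this to the branch of each outcome $Y$, and sum over $Y$. The success weight is at most $Ne^{-c_0n^2}$. Hence $N\ge e^{c_0n^2}/2$, which forces $d=\Omega(n^2)$. Therefore $q=\Omega(n^2/\Delta)$. This is $\Omega(\beta n\sqrt k)$ in the general model and $\Omega(\sqrt\beta\,n\sqrt k)$ in the edge model. ∎

## E PROOF OF THE DIAGONAL LOWER BOUND

*Proof of Proposition 4.2.* Take $u_i=\beta/2+x_i$, where $x\in\{0,1\}^n$ and $x_1=0$. Every outcome has probability at least $1/(en)$, and outcome $i$ is $e^{x_i}$ times as likely as outcome $1$. By a Chernoff bound, $k=\Theta(n\log n)$ samples reveal $x$. Allowing for the sampler's error, they do so with probability at least $0.95$.

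Run the sampler on the uniform superposition of these inputs. Let $\Gamma$ be the sum of the operators that flip $x_2,\dots,x_n$. Its expectation starts at $n-1$. The final states for distinct inputs have overlap at most $2\sqrt{0.05}<1/2$, so the expectation ends below $(n-1)/2$.

The oracle is block diagonal in $i$, and block $i$ commutes with every flip except that of $x_i$. Since $u_i/\beta\in[1/2,3/4]$, the two possible rotations in this block differ by $O(1/\beta)$ in norm. So one query changes the expectation of $\Gamma$ by $O(1/\beta)$, and $\Omega(\beta n)$ queries are needed. ∎
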